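# The maximal iteration index in Lepskij-type stopping rules for regularized Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lepskij stopping rule of Bauer and Hohage needs a maximal iteration index. One index is used if the derivative of the operator is merely Lipschitz continuous and the solution satisfies a Hölder source condition with $\mu\ge 1/2$. Another is used for $\mu<1/2$ under a stronger nonlinearity condition. We show that no rule which sees only the noise level $\delta$ and the iterates is order optimal in both situations. For Newton methods with (iterated) Tikhonov regularization and geometrically decreasing parameters, such a rule with the rate $O(\delta^{1/2})$ in the first situation has a worst-case error of order at least $\delta^{3\mu/(2\mu+2)}$ in the second, even for linear operators. Under the usual smallness conditions, and given bounds on the nonlinearity constants, an explicit rule attains this exponent. The loss disappears if residual norms are used: with the discrepancy index as maximal index, the Lepskij rule satisfies an oracle inequality in both situations without knowledge of the nonlinearity constants.

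AMS classification scheme numbers: 65J20, 65J15

## 1. Introduction

We consider an ill-posed equation $F(x^\dagger)=y$, where $F:D(F)\subset\mathcal X\to\mathcal Y$ is a Fréchet differentiable operator between real Hilbert spaces. The available data $y^\delta$ satisfy
$$\|y^\delta-y\|\le\delta \tag{1}$$
with a known $\delta>0$. Starting from $x_0^\delta=x_0$ and writing $T_n:=F'[x_n^\delta]$, we study the iteration
$$x_{n+1}^\delta=x_0+g_{\alpha_n}(T_n^*T_n)T_n^*\big(y^\delta-F(x_n^\delta)+T_n(x_n^\delta-x_0)\big),\tag{2}$$
where
$$g_\alpha(\lambda)=\frac{1-r_\alpha(\lambda)}{\lambda},\qquad r_\alpha(\lambda)=\Big(\frac{\alpha}{\alpha+\lambda}\Big)^K,\qquad \alpha_n=\alpha_0q^n,\tag{3}$$
with $K\in\mathbb N$ and $0<q<1$. For $K=1$ this is the iteratively regularized Gauß-Newton method of Bakushinskii [1]. The general form goes back to Kaltenbacher [10]; see also [11].

Put $T:=F'[x^\dagger]$. Under the Hölder source condition
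$$x_0-x^\dagger=(T^*T)^\mu w,\qquad\|w\|\le\varrho,\tag{4}$$
an error bound is called order optimal if it is a constant multiple of $\varrho^{1/(2\mu+1)}\delta^{2\mu/(2\mu+1)}$ (see [6]). For $\mu\ge1/2$ such bounds can be derived from the Lipschitz condition
$$\|F'[x]-F'[z]\|\le L\|x-z\|.\tag{5}$$
For $\mu<1/2$ one usually assumes a factorization $F'[x]=R(x,z)F'[z]+Q(x,z)$ with $\|I-R(x,z)\|\le\gamma\|x-z\|$ and $\|Q(x,z)\|\le\gamma\|T(x-z)\|$. We only need its consequence
$$\|(F'[x]-T)h\|\le\gamma\big(\|x-x^\dagger\|\,\|Th\|+\|T(x-x^\dagger)\|\,\|h\|\big),\qquad h\in\mathcal X.\tag{6}$$

Bauer & Hohage [2] proposed to compute the iterates up to an index $N_{\max}$ and to select one of them by comparing their mutual distances, following Lepskij [12] and Mathé & Pereverzev [14]. They obtained order optimal rates in both situations, but with two different rules. Under (5) they take $\alpha_{N_{\max}}$ proportional to $\delta$, and under the factorization condition proportional to $\delta^2$. The constants of proportionality depend on the problem. Since the factorization condition can rarely be checked, a user will often not know which rule applies.

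We therefore ask whether a single rule can cover both situations. In other words, do the iterates themselves reveal how long they can be trusted? To our knowledge this question has not been studied. We obtain the following answers, where the positive results require the smallness conditions of section 2.

* No function of $\delta$ and the whole sequence of iterates is order optimal in both situations. If it has the rate $O(\delta^{1/2})$ in the first, then for $\mu<1/2$ its worst-case error on linear problems is at least of order
$$\varrho^{\frac1{\mu+1}}\,(L\delta^3)^{\frac{\mu}{2\mu+2}}.\tag{7}$$
* If $L$ and $\gamma$ are known, an explicit rule is order optimal in the first situation and attains (7) in the second as $\delta\to0$.
* If Morozov's discrepancy index is taken as $N_{\max}$, the Lepskij rule is order optimal in both situations, up to $\mu=K$. It needs neither $L$ nor $\gamma$.

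The closest earlier results are upper bounds. Bauer, Hohage & Munk [3] proved an oracle inequality for the Lepskij rule, again with an a-priori maximal index. The discrepancy principle needs no maximal index. It was analyzed by Blaschke, Neubauer & Scherzer [4] and, also under (5) alone, by Jin & Tautenhahn [9], but it is order optimal only for $\mu\le K-1/2$. For $K=1$, Jin removed this saturation by a rule based on a weighted residual, under a range invariance condition in [7] and under (5) in [8]. Our third result covers every $K$ and both (5) and (6). Our first result shows that information beyond the iterates, which all these residual-based rules use, is necessary.

Section 2 defines the problem classes and the rules. The lower bounds are proved in section 3. Section 4 contains the error estimates, which are applied to the optimal iterate-based rule in section 5 and to the discrepancy index in section 6.

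## 2. Lepskij stopping rule with variable maximal index

We fix $\tau>1$, the constant of the discrepancy principle. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $K$, $q$ and $\tau$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The number $\eta\in(0,1)$ is chosen sufficiently small in terms of $K,q,\tau$. The constants in $\lesssim$ do not depend on it. We put $E_n:=x_n^\delta-x^\dagger$.

**Assumption 2.1** *We have $\|T\|^2\le\alpha_0$, and the problem $(F,x^\dagger)$ belongs to one of the following classes, where $L,\gamma>0$.*

* *$\mathcal L(L)$: The ball of radius $\sqrt{\alpha_0}/L$ around $x^\dagger$ lies in $D(F)$, condition (5) holds on it, and $E_0=T^*v$ with $L\|v\|\le\eta^2$.*
* *$\mathcal S(\gamma)$: The ball of radius $1/\gamma$ around $x^\dagger$ lies in $D(F)$, condition (6) holds on it, and $\gamma\|E_0\|\le\eta^2$.*

The scaling condition is understood to be part of both classes. Smaller balls are accommodated by increasing $L$ or $\gamma$. Condition (4) with $\mu\ge1/2$ implies $E_0=T^*v$ with $\|v\|\le\varrho\alpha_0^{\mu-1/2}$. In this notation the two maximal indices of [2] are, up to the choice of constants,
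$$N_1:=\min\{n\ge0:\eta\alpha_n<L\delta\},\qquad N_2:=\min\{n\ge0:\eta\sqrt{\alpha_n}<\gamma\delta\}.\tag{8}$$

**Definition 2.1** *An iterate-based rule is a map $\mathcal R$ which assigns an element of $\mathcal X$ to $\delta$ and the finite or infinite sequence of all well-defined iterates. Its error is*
$$\operatorname{err}_{\mathcal R}(F,x^\dagger,\delta):=\sup\big\{\|\mathcal R(\delta,(x_n^\delta)_n)-x^\dagger\|:\ \|y^\delta-F(x^\dagger)\|\le\delta\big\}.$$

The output need not be one of the iterates. The map $\mathcal R$ may depend on $\alpha_0,q,K$ and on prescribed values of $L,\gamma,\mu,\varrho$.

**Definition 2.2** *The Lepskij index with maximal index $M$ is*
$$n_*(M):=\min\Big\{n\le M:\ \|x_n^\delta-x_m^\delta\|\le 4\sqrt K\,\frac{\delta}{\sqrt{\alpha_m}}\ \text{ for all } n<m\le M\Big\}.$$

Errors will be compared with the quantities
$$b(\alpha):=\|r_\alpha(T^*T)E_0\|,\qquad b_n:=b(\alpha_n),\qquad \Omega(\delta):=\inf_{\alpha>0}\Big(b(\alpha)+\frac\delta{\sqrt\alpha}\Big).$$
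The function $b$ is nondecreasing, $b_n\le q^{-K}b_{n+1}$, and $\|E_0\|\le2^Kb_0$ by the scaling condition. If (4) holds with $\mu\le K$, then $b(\alpha)\le\varrho\alpha^\mu$, so
$$\Omega(\delta)\le2\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}.\tag{9}$$
The next theorem is the standard Lepskij argument (see [2, 13]), in a form which allows $M$ to be too small.

**Theorem 2.1** *Let $\|T\|^2\le\alpha_0$ and $C_0:=(2/q)^K$. If*
$$\|E_n\|\le C_0b_n+\sqrt K\,\frac\delta{\sqrt{\alpha_n}}\tag{10}$$
*for $0\le n\le M$, then $\|E_{n_*(M)}\|\lesssim\Omega(\delta)+b_M$.*

*Proof.* Let $N$ be the first index $n\le M$ with $C_0b_n\le\sqrt K\delta/\sqrt{\alpha_n}$, and let $N:=M$ if there is none. By (10) and the triangle inequality, $n_*(M)\le N$.

If $N=0$, the error is $\|E_0\|\lesssim b_0$. If $N\ge1$, then $\delta/\sqrt{\alpha_{N-1}}\lesssim b_{N-1}\lesssim b_N$, and
$$\|E_{n_*(M)}\|\le C_0b_N+5\sqrt K\,\delta/\sqrt{\alpha_N}\lesssim b_N .$$
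Finally, either $N=M$ or $b_N\lesssim\min\{b(\alpha_N),\delta/\sqrt{\alpha_N}\}$. This minimum is at most $\Omega(\delta)$ by monotonicity. ∎

## 3. Lower bounds for iterate-based rules

Consider a solution component of size $H$ at a singular value $\sigma$. While $\alpha_n\gg\sigma^2$, it moves the iterates by about $\sigma^2H/\alpha_n$. Noise of size $\delta$ at the larger singular value $s\approx\sigma^2H/\delta$ has nearly the same effect while $\alpha_n\gg s^2$. We show that a nonlinearity of size $s^2/\delta$ suffices to make the two sequences agree exactly for all $n$. Prescribing iterates by interpolating values and derivatives is a familiar device in optimization; see e.g. [5].

**Lemma 3.1** *There is a constant $C_1$, depending only on $K$ and $q$, with the following property. Let $\sigma,H,\delta>0$, and let $s:=2\sigma^2H/\delta$ satisfy*
$$\sigma^2\le s^2\le\frac{(1-q)\alpha_0}{4K}.\tag{11}$$
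*Then there are $d\in(0,\delta]$ and an injective $C^1$ map $\mathbf f:\mathbb R\to\mathbb R^2$ with nowhere vanishing derivative such that:*

*(i) $\mathbf f(0)=0$, $|\mathbf f'(0)|=s$, $\sup|\mathbf f'|\le C_1s$, and $\mathbf f'$ has Lipschitz constant at most $C_1s^2/\delta$.*

*(ii) With initial guess $0$, the iteration (2) for $\mathbf f$ and the data $(d,0)$ produces the same iterates as for the linear map $t\mapsto\sigma t$ and the data $\sigma H$.*

*Proof.* **Preliminaries:** Put $g_n:=g_{\alpha_n}$, $\beta_n:=\alpha_n/K$ and $\theta_n:=s^2/\beta_n$. Bernoulli's inequality gives
$$\frac1{\beta_n+\lambda}\le g_n(\lambda)\le\frac1{\beta_n}.\tag{12}$$
The iterates of the linear problem are $t_0=0$ and $t_{n+1}=g_n(\sigma^2)\sigma^2H$. They increase to $H$. We first construct a scalar function $f$ such that
$$t_{n+1}=g_n\big(f'(t_n)^2\big)f'(t_n)\big(d-f(t_n)+f'(t_n)t_n\big)\qquad\text{for all }n\ge0,\tag{13}$$
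where
$$d:=\frac\delta2\,\frac{g_0(\sigma^2)}{g_0(s^2)}\le\frac\delta2(1+\theta_0)\le\delta .$$

Let $\bar n$ be the first index with $\sigma^2>\frac12(1-q)\beta_{\bar n}$. By (11), $\bar n\ge1$. For $n<\bar n$ we have $\frac{1+q}2\le\beta_ng_n(\sigma^2)\le1$. Consequently
$$\frac{t_n}{t_{n+1}}\le\frac{2q}{1+q}\quad(n<\bar n),\qquad t_n\asymp\frac{\theta_n\delta}s\quad(1\le n\le\bar n),\qquad t_{\bar n}\asymp H.\tag{14}$$
Hence the intervals $[(1-\omega)t_n,(1+\omega)t_n]$, $1\le n\le\bar n$, are disjoint for some $\omega=\omega(q)\in(0,1)$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ near $0$. Put $\chi_n(t):=\chi\big((t-t_n)/(\omega t_n)\big)$, except that $\chi_{\bar n}(t):=1$ for $t\ge t_{\bar n}$. With coefficients $p_n,p_n'$ to be chosen, define
$$f(t):=st+\sum_{n=1}^{\bar n-1}\chi_n(t)\big(p_n+p_n'(t-t_n)\big)+\chi_{\bar n}(t)\big(d+\sigma(t-H)-st\big).$$
Then (13) holds for $n=0$ by the choice of $d$. It holds for $n\ge\bar n$ because $f(t)=d+\sigma(t-H)$ for $t\ge t_{\bar n}$.

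**Step 1:** Let $1\le n<\bar n$ and $\theta_n\le1/10$. We take $p_n=0$ and $p_n'=sz$. After multiplication by $\beta_n/(sd)$, equation (13) reads
$$\beta_ng_n(\sigma^2)\frac{g_0(s^2)}{g_0(\sigma^2)}=\beta_ng_n\big(s^2(1+z)^2\big)\,(1+z)\Big(1+\frac{zst_n}d\Big).$$
By (12) and $\theta_0\le\theta_n$, the left side lies in $[1-2\theta_n,1+\theta_n]$. For $z=-2\theta_n$ the right side is at most $1-2\theta_n$. For $z=10\theta_n\le1$ it is at least $(1-4\theta_n)(1+10\theta_n)\ge1+\theta_n$. So there is a solution $z\in[-2\theta_n,10\theta_n]$. Then $f'(t_n)>0$, and by (14)
$$|p_n'|\le s,\qquad |p_n'|/t_n\lesssim s^2/\delta .$$

**Step 2:** Let $1\le n<\bar n$ and $\theta_n>1/10$. Then (13) holds for $p_n'=0$ and $p_n=d-t_{n+1}/(sg_n(s^2))$. Since $st_n\gtrsim\delta$ by (14), we obtain
$$|p_n|\le\delta+t_{n+1}(\beta_n+s^2)/s\lesssim st_n,\qquad |p_n|/t_n^2\lesssim s^2/\delta .$$

**Step 3:** By Steps 1 and 2, each term of the sum in $f$ has first derivative $\lesssim s$ and second derivative $\lesssim s^2/\delta$. The same holds for the last term. Indeed, $sH=s^2\delta/(2\sigma^2)\ge\delta/2$, so on $[(1-\omega)t_{\bar n},t_{\bar n}]$ its affine factor has modulus $\lesssim sH$. This factor has slope at most $s$ in modulus, and $s/H\le2s^2/\delta$. As the supports are disjoint, $|f'|\lesssim s$ and $|f''|\lesssim s^2/\delta$.

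To obtain injectivity, let $Z:=\{t_n:n\ge0\}\cup\{H\}$ and
$$k(t):=\int_0^t\min\Big\{\frac{s^2}\delta\operatorname{dist}(u,Z),\,s\Big\}\,du,\qquad\mathbf f:=(f,k).$$
The function $k$ is strictly increasing, and $k'$ vanishes only on $Z$, where $f'>0$. Since $k'(t_n)=0$, the second component does not affect (2). Thus (13) proves (ii). ∎

In the rest of this section $A:\mathcal X\to\mathcal Y$ is any injective compact linear operator on an infinite-dimensional space, with $\|A\|^2\le\alpha_0$ and singular values satisfying $\inf_j\sigma_{j+1}/\sigma_j>0$. Polynomial and geometric decay are both allowed. We put $S_{\mu,\varrho}:=\{x_0+(A^*A)^\mu w:\|w\|\le\varrho\}$.

**Theorem 3.2** *Let $0<\mu<1/2$ and $\varrho,L>0$. There is an injective operator $F:\mathcal X\to\mathcal Y$ with compact injective derivatives and $(F,x_0)\in\mathcal L(L)$, and there is $\delta_0>0$, such that every iterate-based rule satisfies*
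$$\operatorname{err}_{\mathcal R}(F,x_0,\delta)+\sup_{x^\dagger\in S_{\mu,\varrho}}\operatorname{err}_{\mathcal R}(A,x^\dagger,\delta)\ \ge\ c\,\varrho^{\frac1{\mu+1}}(L\delta^3)^{\frac\mu{2\mu+2}}\tag{15}$$
*for $0<\delta<\delta_0$. The constant $c>0$ depends only on $K$, $q$, $\mu$ and $\inf_j\sigma_{j+1}/\sigma_j$.*

For $\mu<1/2$ we have
$$\frac{3\mu}{2\mu+2}<\frac{2\mu}{2\mu+1}<\frac12 .$$
So if the first term in (15) is $O(\delta^{1/2})$, the second is at least of order (7) and is not order optimal. Conversely, if the second term is order optimal, the first is at least of order (7), although the initial guess is then the exact solution.

*Proof.* Let $(\varphi_j)$ be an orthonormal basis with $A^*A\varphi_j=\sigma_j^2\varphi_j$, and let $(\psi_i)$ be an orthonormal sequence in $\mathcal Y$. Define
$$H_j:=\varrho\sigma_j^{2\mu},\qquad\delta_j:=\big(4C_1\sigma_j^4H_j^2/L\big)^{1/3},\qquad s_j:=2\sigma_j^2H_j/\delta_j .$$
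Then $C_1s_j^2/\delta_j=L$ and
$$H_j=\varrho^{\frac1{\mu+1}}\Big(\frac{L\delta_j^3}{4C_1}\Big)^{\frac\mu{2\mu+2}}.\tag{16}$$
We have $s_j\to0$, and $(s_j/\sigma_j)^3=2LH_j/(C_1\sigma_j)\to\infty$ because $\mu<1/2$. So (11) holds for all $j\ge j_0$, say.

For $j\ge j_0$ take $\mathbf f_j=(f_j,k_j)$ and $d_j\le\delta_j$ from Lemma 3.1. For $j<j_0$ put $\mathbf f_j(t):=(\sigma_jt,0)$. Define
$$F\Big(x_0+\sum_jz_j\varphi_j\Big):=\sum_j\big(f_j(z_j)\psi_{2j-1}+k_j(z_j)\psi_{2j}\big).\tag{17}$$
For an increment $h$, the remainder after termwise linearization has norm at most $\frac L2(\sum_jh_j^4)^{1/2}\le\frac L2\|h\|^2$. Hence $F$ is Fréchet differentiable. The derivative is block diagonal, so (5) holds on $\mathcal X$. It is compact because $\sup|\mathbf f_j'|\to0$. By Lemma 3.1, $F$ and all $F'[x]$ are injective, and $\|F'[x_0]\|^2\le\alpha_0$. Thus $(F,x_0)\in\mathcal L(L)$ with $v=0$.

For $\delta<\delta_0:=\delta_{j_0}$ let $j$ be the first index with $\delta_j\le\delta$. The iteration (2) decouples over the coordinates. Hence the following two problems have identical iterates:

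* the operator $F$ with solution $x_0$ and data $d_j\psi_{2j-1}$;
* the operator $A$ with solution $x_0+H_j\varphi_j\in S_{\mu,\varrho}$ and exact data.

Both satisfy (1). The rule returns the same element in both cases, so the two errors add up to at least $H_j$. Since $\delta_{j-1}>\delta$ and $H_j/H_{j-1}$ is bounded below, (16) gives (15). ∎

The first part of the following corollary shows that a bound on $L$ is needed even if only $\mu\ge1/2$ is of interest. The second part shows that the loss in the exponent also occurs for a single fixed solution, if the rule is to work for every $L$.

**Corollary 3.3** *Let $\mathcal R$ be an iterate-based rule and $\mathcal L:=\bigcup_{L>0}\mathcal L(L)$.*

*(i) Let $\mu\ge1/2$ and $\varrho>0$. For small $\delta$, the supremum of $\operatorname{err}_{\mathcal R}(F,x^\dagger,\delta)$ over all problems in $\mathcal L$ satisfying (4) is at least $c\,\delta^{\mu/(\mu+1)}$, with $c>0$ independent of $\delta$.*

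*(ii) Suppose that $\operatorname{err}_{\mathcal R}(F,x^\dagger,\delta)=O(\delta^{1/2})$ for each fixed problem in $\mathcal L$. Let $0<\mu<1/2$ and $p>3\mu/(2\mu+2)$. Then there is $x^\dagger\in S_{\mu,2}$ for which $\operatorname{err}_{\mathcal R}(A,x^\dagger,\delta)$ is not $O(\delta^p)$.*

*Proof.* (i) Let $H_j=\varrho\sigma_j^{2\mu}$, and take the first $j$ for which $s=2\sigma_j^2H_j/\delta$ satisfies the upper bound in (11). As $\delta\to0$, $s$ stays bounded away from zero. So the lower bound in (11) holds too, and $H_j\ge2c\,\delta^{\mu/(\mu+1)}$. Use (17) with this one nonlinear block, all other blocks being $(\sigma_it,0)$. Both $(F,x_0)$ and $(A,x_0+H_j\varphi_j)$ belong to $\mathcal L$ and satisfy (4), and they admit data with identical iterates.

(ii) We construct $z^{(0)}=x_0,z^{(1)},\dots$ such that each $z^{(k)}-x_0$ is a finite combination of the $\varphi_j$. Given $z^{(k)}$, use (17) with $\varrho=2^{-k}$. Take $L$ so small that $(A,z^{(k)})\in\mathcal L(L)$, and take $j_0$ larger than all indices used so far. Then $(F,z^{(k)})\in\mathcal L(L)$ as well.

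For $j\ge j_0$ put $z^{(k+1)}:=z^{(k)}+H_j\varphi_j$ and $\delta^{(k)}:=\delta_j$. The operator $F$ with data $F(z^{(k)})+d_j\psi_{2j-1}$ and the operator $A$ with data $Az^{(k+1)}$ give the same iterates. Let $\hat x_k$ be the output of $\mathcal R$ for these iterates and the noise level $\delta^{(k)}$. By the hypothesis and (16), we can choose $j$ so large that
$$\|\hat x_k-z^{(k)}\|\le\tfrac12H_j,\qquad H_j\ge2k\,\delta_j^p,\qquad\delta_j\le2^{-k},\qquad\sigma_jH_j\le2^{-k}\delta^{(i)}\quad(i<k).$$
The limit $x^\dagger:=\lim z^{(k)}$ lies in $S_{\mu,2}$ and satisfies $\|Ax^\dagger-Az^{(k+1)}\|\le\delta^{(k)}$. By orthogonality $\|x^\dagger-z^{(k)}\|\ge H_j$. Hence $\operatorname{err}_{\mathcal R}(A,x^\dagger,\delta^{(k)})\ge\|\hat x_k-x^\dagger\|\ge k(\delta^{(k)})^p$. ∎

This section used only the continuity of $g_n$, the bounds (12) on $[0,4s^2]$, and $t_n\uparrow H$. Its results therefore also hold if $1/\alpha_n\in\mathbb N$ steps of Landweber iteration are used in (2), with $K=1$ in the formulas.

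## 4. Error estimates up to the maximal index

Put $P_n:=\alpha_n(\alpha_n+T^*T)^{-1}$, so that $b_n=\|P_n^KE_0\|$. These operators commute, and $P_{n+1}\le P_n\le q^{-1}P_{n+1}$, $P_0\ge\frac12$. Define
$$\zeta_n:=E_{n+1}-P_n^KE_0,\qquad V_n:=\|TP_nE_0\|,\qquad\varepsilon_n:=\gamma\Big(\|P_n^{1/2}E_0\|+\frac\delta{\sqrt{\alpha_n}}\Big).$$
For the class $\mathcal L(L)$ the following lemma is essentially known (see [2, 8, 9]). For $\mathcal S(\gamma)$ we also need the bound (20), which controls $\zeta_n$ in directions belonging to very small singular values.

**Lemma 4.1** *Let $(F,x^\dagger)\in\mathcal L(L)$ and $N=N_1$, or let $(F,x^\dagger)\in\mathcal S(\gamma)$ and $N=N_2$. Then the iterates with $n\le N$ are well defined, lie in the ball of Assumption 2.1, and satisfy (10). Moreover,*
$$\|\zeta_n\|\le\tfrac12b_n+2\sqrt K\,\delta/\sqrt{\alpha_n}\qquad(n<N),\tag{18}$$
$$b_N\le\Omega(\delta),\qquad\|F(x_N^\delta)-y^\delta\|\le\tau\delta.\tag{19}$$
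*In the case $\mathcal S(\gamma)$ we also have $\gamma\|E_n\|\le1/2$ for $n\le N$. For $n<N$ we have $\varepsilon_n\le2\eta$ and*
$$\alpha_n|\langle\zeta_n,h\rangle|\lesssim(\delta+\varepsilon_nV_n)\|TP_n^{1/2}h\|+\gamma(V_n+\delta)^2\|h\|\qquad(h\in\mathcal X).\tag{20}$$

*Proof.* **Preliminaries:** We use induction on $n$. The point $x_0$ lies in the ball, and (10) holds for $n=0$. In the step from $n<N$ to $n+1$ we abbreviate
$$\alpha=\alpha_n,\quad P=P_n,\quad\tilde P=\alpha(\alpha+T_n^*T_n)^{-1},\quad D=T_n-T,\quad e=\|E_n\|,\quad\Phi=b_n+\delta/\sqrt\alpha .$$
The induction hypothesis gives $e\lesssim\Phi$. Let $u:=y-F(x_n^\delta)+T_nE_n$ be the Taylor remainder, $\xi:=y^\delta-y+u$, and
$$G:=g_\alpha(T_n^*T_n)T_n^*=\alpha^{-1}\sum_{i=1}^K\tilde P^iT_n^*,\qquad\|G\|\le\sqrt{K/\alpha}.$$
By (2), $E_{n+1}=\tilde P^KE_0+G\xi$. Telescoping the resolvent identity $\tilde P-P=-\alpha^{-1}\tilde P(T_n^*D+D^*T)P$ gives
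$$\zeta_n=\frac1\alpha\sum_{j=1}^K\tilde P^{K+1-j}\Big(T_n^*(\xi-DP^jE_0)-D^*TP^jE_0\Big).\tag{21}$$
Write $\zeta_n=G(y^\delta-y)+\nu$. Thus $\nu$ is the right side of (21) with $u$ in place of $\xi$. We will show in both cases that
$$\|\nu\|\lesssim\eta\Phi.\tag{22}$$
For small $\eta$ this implies (18). It also implies
$$\|E_{n+1}\|\le(1+C\eta)q^{-K}b_{n+1}+(\sqrt K+C\eta)\sqrt q\,\frac\delta{\sqrt{\alpha_{n+1}}},$$
and hence (10) for $n+1$, as well as $\|E_{n+1}\|\lesssim\Phi$.

**Step 1: the class $\mathcal L(L)$.** Here
$$\|D\|\le Le,\qquad\|u\|\le\tfrac12Le^2,\qquad\|P^jE_0\|\le\sqrt\alpha\|v\|,\qquad\|TP^jE_0\|\le\alpha\|v\|.$$
Since $n<N_1$, we have $L\Phi\le2\eta\sqrt\alpha$. So (21) yields $\|\nu\|\lesssim L\|v\|e+Le^2/\sqrt\alpha\lesssim\eta\Phi$, which is (22). Also $\|E_{n+1}\|\lesssim\eta\sqrt{\alpha_0}/L$, so $x_{n+1}^\delta$ lies in the ball.

By (8), $\alpha_N\|v\|\le\eta\delta$. Hence $b_N\le\delta/\sqrt{\alpha_N}$, which implies $b_N\le\Omega(\delta)$.

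If $N=0$, then $\|F(x_0)-y\|\le2\alpha_0\|v\|\le2\eta\delta$. Otherwise take $n=N-1$. The linearized residual is
$$F(x_n^\delta)+T_n(x_N^\delta-x_n^\delta)-y^\delta=T_n\tilde P^K(T_n^*-D^*)v-r_\alpha(T_nT_n^*)\xi .$$
Therefore $\|F(x_N^\delta)-y^\delta\|\le\delta+C(\alpha\|v\|+L\Phi^2)$. Since $L\Phi^2\le2\eta(\alpha\|v\|+\delta)$ and $\alpha\|v\|\lesssim\eta\delta$, (19) follows for small $\eta$.

**Step 2: the class $\mathcal S(\gamma)$.** Put
$$a_n:=\|P_n^{1/2}E_0\|,\qquad\tilde b_n:=\|P_n^{K-1/2}E_0\|,\qquad c_n:=\min\{V_n,\sqrt{\alpha_n}\,\tilde b_n\}.$$
Spectral calculus and the interpolation inequality give
$$V_n\le\sqrt{\alpha_n}\,a_n,\qquad\|TP_n^KE_0\|\le c_n\le q^{-K}c_{n+1},\qquad a_n\tilde b_n\le\|E_0\|\,b_n.\tag{23}$$
We add to the induction hypothesis the estimate
$$\|TE_n\|\le C_0c_n+4\delta,\tag{24}$$
which holds for $n=0$. Write $\bar e:=\|TE_n\|$. Since $n<N_2$, we have $\varepsilon_n\le2\eta$. By (10), (23) and (24), $\gamma(e+\bar e/\sqrt\alpha)\lesssim\varepsilon_n$.

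Integrating (6) gives
$$\|F(x)-y-T(x-x^\dagger)\|\le\gamma\|x-x^\dagger\|\,\|T(x-x^\dagger)\|.\tag{25}$$
Together with (6) this yields
$$\|u\|\le3\gamma e\bar e,\qquad\|DP^jE_0\|\le\gamma(eV_n+\bar ea_n).\tag{26}$$
Inserting $\|Th\|\le\|T_nh\|+\|Dh\|$ into (6) and using $\gamma e\le1/2$, we get
$$\|Dh\|\le2\gamma\big(e\|T_nh\|+\bar e\|h\|\big).\tag{27}$$
In particular
$$\|D\tilde P^{1/2}\|\le2\gamma(e\sqrt\alpha+\bar e),\qquad\|T\tilde P^{1/2}\|\lesssim\sqrt\alpha,\qquad\|DG\|\lesssim\eta .$$
Splitting off one factor $\tilde P^{1/2}$ on the left of each term of $\nu$, we obtain
$$\sqrt\alpha\,\|\nu\|+\|T\nu\|\lesssim\gamma eV_n+\gamma\bar e(a_n+e)\lesssim\gamma eV_n+\varepsilon_n\bar e.\tag{28}$$

The first term satisfies $\gamma eV_n\lesssim\eta\min\{V_n,\sqrt\alpha\,\Phi\}\le\eta(c_n+\delta)$. For the second, (23) and (24) give
$$\frac{\varepsilon_n\bar e}{\sqrt\alpha}\lesssim\gamma\Big(a_n+\frac\delta{\sqrt\alpha}\Big)\Big(\tilde b_n+\frac\delta{\sqrt\alpha}\Big)\lesssim\gamma\|E_0\|b_n+\eta\frac\delta{\sqrt\alpha}\le\eta\Phi .$$
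Thus (28) proves (22) and $\|T\nu\|\lesssim\eta(c_n+\delta)$. Next,
$$TE_{n+1}-(y^\delta-y)=TP^KE_0-\big(r_\alpha(T_nT_n^*)+DG\big)(y^\delta-y)+T\nu,$$
so that
$$\|TE_{n+1}-(y^\delta-y)\|\le(1+C\eta)(c_n+\delta).\tag{29}$$
This gives (24) for $n+1$. Since $\gamma\|E_{n+1}\|\lesssim\gamma\Phi\le2\eta$, the induction is complete.

By (8), $\sqrt{\alpha_N}\|E_0\|\le\eta\delta$. So again $b_N\le\delta/\sqrt{\alpha_N}$ and $b_N\le\Omega(\delta)$. If $N=0$, then (25) gives $\|F(x_0)-y\|\le2\eta\delta$. Otherwise $c_{N-1}\lesssim\eta\delta$, and (25) and (29) give $\|F(x_N^\delta)-y^\delta\|\le(1+C\eta)\delta$. This proves (19).

**Step 3: proof of (20).** By (24), $\bar e\lesssim V_n+\delta$. For $i\ge1$ we have $\|T_n\tilde P^iz\|\le\min\{\|T_nz\|,\sqrt\alpha\|z\|\}$. Splitting $h=Ph+(I-P)h$ and using (6), we find
$$\|T_n\tilde P^ih\|\le\|T_nPh\|+\sqrt\alpha\|(I-P)h\|\lesssim\|TP^{1/2}h\|+\gamma\bar e\|h\|.$$
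Then (27) gives $\|D\tilde P^ih\|\lesssim\varepsilon_n\|TP^{1/2}h\|+\gamma\bar e\|h\|$. By (26), $\|\xi-DP^jE_0\|\lesssim\delta+\varepsilon_nV_n$. Taking the inner product of (21) with $h$ and using $\|TP^jE_0\|\le V_n$ yields (20). ∎

Lemma 4.1 and Theorem 2.1 recover the two results of [2] for the filters (3). The index $n_*(N_1)$ is order optimal on $\mathcal L(L)$, and $n_*(N_2)$ is order optimal on $\mathcal S(\gamma)$.

## 5. An optimal iterate-based rule

We choose between $N_1$ and $N_2$ by testing whether the iterates are compatible with the smallness of $L\|v\|$. Let
$$\Sigma^2:=\sum_{n=0}^{N_1}\frac{\|x_n^\delta-x_{N_1}^\delta\|^2}{\alpha_n},\qquad M_{\rm it}:=\begin{cases}N_1&\text{if }\ \Sigma\le3\sqrt{\dfrac K{1-q}}\ \dfrac\delta{\alpha_{N_1}},\\[2mm] N_2&\text{otherwise.}\end{cases}\tag{30}$$
For given $L$ and $\gamma$, returning the iterate with index $n_*(M_{\rm it})$ is an iterate-based rule. It does not use $\mu$ or $\varrho$.

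**Theorem 5.1** *(i) If $(F,x^\dagger)\in\mathcal L(L)$, then $\|E_{n_*(M_{\rm it})}\|\lesssim\Omega(\delta)$.*

*(ii) Let $(F,x^\dagger)\in\mathcal S(\gamma)$ satisfy (4) with $0<\mu\le K$ and $\gamma\varrho\alpha_0^\mu\le1$. If $\delta\le\eta\min\{\alpha_0/L,\,L/\gamma^2\}$, then*
$$\|E_{n_*(M_{\rm it})}\|\le C_\mu\Big(\varrho^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}+\varrho^{\frac1{\mu+1}}(L\delta^3)^{\frac\mu{2\mu+2}}\Big),\tag{31}$$
*where $C_\mu$ depends only on $\mu,K,q,\tau$ and the fixed number $\eta$.*

For $\mu<1/2$ and $\delta\to0$ the second term dominates. It agrees with the lower bound (15) in its dependence on $\delta$, $\varrho$ and $L$.

*Proof.* Write $N=N_1$ and $d_n:=\|x_n^\delta-x_N^\delta\|$.

**Step 1: proof of (i).** By (10), $d_n\le2C_0b_n+2\sqrt K\delta/\sqrt{\alpha_N}$ for $n\le N$. Since $\sum_n\alpha_n\lambda/(\alpha_n+\lambda)^2\le2/(1-q)$ for all $\lambda\ge0$, we have $\sum_nb_n^2/\alpha_n\lesssim\|v\|^2$. Hence
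$$\Sigma\le C\|v\|+2\sqrt{\frac K{1-q}}\,\frac\delta{\alpha_N}.$$
As $\|v\|\le\eta\delta/\alpha_N$, the test in (30) is passed. Lemma 4.1 and Theorem 2.1 give (i).

We turn to (ii). The bound on $\delta$ ensures $1\le N_1\le N_2$. If the test fails, then Lemma 4.1, Theorem 2.1 and (9) give (31). So assume that it is passed, and hence $\Sigma\lesssim\delta/\alpha_N$. By Theorem 2.1 it suffices to bound $b_N$ by the right side of (31).

**Step 2: a lower bound for the step lengths.** For $0\le m<N$ put $h:=P_m^KE_0$ and $W_m:=\|TP_m^{1/2}h\|$. With $P_{-1}:=I$ and $\zeta_{-1}:=0$ we have
$$E_m-E_{m+1}=(P_{m-1}^K-P_m^K)E_0+\zeta_{m-1}-\zeta_m.\tag{32}$$
The scalar inequalities
$$1-r_\alpha(\lambda)\ge r_{\alpha/q}(\lambda)-r_\alpha(\lambda)\ge(1-q)\frac\lambda{\alpha+\lambda}r_\alpha(\lambda)$$
show that $\langle(P_{m-1}^K-P_m^K)E_0,h\rangle\ge(1-q)W_m^2/\alpha_m$.

Take the inner product of (32) with $h$ and apply (20). The quantities with indices $m-1$ and $m$ are comparable, and $\gamma\|h\|\le\varepsilon_m$. We obtain
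$$W_m^2\lesssim\alpha_m(d_m+d_{m+1})b_m+(\delta+\varepsilon_mV_m)W_m+\varepsilon_m(V_m+\delta)^2,$$
and therefore
$$W_m^2\lesssim\alpha_m(d_m+d_{m+1})b_m+\delta^2+\varepsilon_mV_m^2.\tag{33}$$

**Step 3: summation.** We claim that
$$\frac{V_n^2}{\alpha_n^2}\lesssim\sum_{m=0}^n\frac{W_m^2}{\alpha_m^2}.\tag{34}$$
Given $\lambda\in[0,\alpha_0]$, let $m$ be the largest index $\le n$ with $\alpha_m\ge\lambda$. Then $q\alpha_m\le\alpha_n+\lambda$, so
$$\frac\lambda{\alpha_m^2}\Big(\frac{\alpha_m}{\alpha_m+\lambda}\Big)^{2K+1}\ge\frac{q^2}{2^{2K+1}}\,\frac\lambda{(\alpha_n+\lambda)^2}.$$
Integration against the spectral measure of $E_0$ proves (34).

By (18) and (10), $b_m\lesssim\|E_{m+1}\|+\delta/\sqrt{\alpha_m}\lesssim d_{m+1}+b_N+\delta/\sqrt{\alpha_N}$. The Cauchy-Schwarz inequality and the bound on $\Sigma$ now give
$$\sum_{m<N}\Big(\frac{(d_m+d_{m+1})b_m}{\alpha_m}+\frac{\delta^2}{\alpha_m^2}\Big)\lesssim\Sigma^2+\frac\Sigma{\sqrt{\alpha_N}}\Big(b_N+\frac\delta{\sqrt{\alpha_N}}\Big)+\frac{\delta^2}{\alpha_N^2}\lesssim B,$$
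where $B:=\alpha_N^{-2}\big(\delta^2+\sqrt{\alpha_N}\,\delta\,b_N\big)$. By (33) and (34), the numbers $X_n:=V_n^2/\alpha_n^2$ satisfy
$$X_n\lesssim B+\sum_{m\le n}\varepsilon_mX_m\qquad(n<N).$$
The term $m=n$ can be absorbed because $\varepsilon_n\le2\eta$.

The source condition gives $\|P_m^{1/2}E_0\|\le\varrho\alpha_0^\mu q^{m\min\{\mu,1/2\}}$. Together with $\gamma\varrho\alpha_0^\mu\le1$ and $N\le N_2$, this shows $\sum_{m<N}\varepsilon_m\le C_\mu$. The discrete Gronwall inequality yields $X_{N-1}\le C_\mu B$. Since $V_N\le V_{N-1}$, we conclude that
$$V_N^2\le C_\mu\big(\delta^2+\sqrt{\alpha_N}\,\delta\,b_N\big).\tag{35}$$

**Step 4: conclusion.** By (4) and the interpolation inequality, $b_N^{2\mu+1}\le\varrho V_N^{2\mu}$. If the first term in (35) is the larger one, this gives $b_N^{2\mu+1}\le C_\mu\varrho\delta^{2\mu}$. Otherwise it gives $b_N^{\mu+1}\le C_\mu\varrho(\sqrt{\alpha_N}\,\delta)^\mu$. Since $\alpha_N<L\delta/\eta$, (31) follows in both cases. ∎

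## 6. The discrepancy index as maximal index

The two problems in the proof of Theorem 3.2 have the same iterates but very different residuals. Moreover, for linear Tikhonov regularization the discrepancy principle is known to select a smaller parameter than standard rules which avoid its saturation (see [15]). This suggests using
$$M_{\rm d}:=\min\{n\ge0:\|F(x_n^\delta)-y^\delta\|\le\tau\delta\}$$
as the maximal index. Compared with the discrepancy principle, the resulting rule needs no additional Newton steps and no additional linear solves.

**Theorem 6.1** *Let $\tau>1$, and let $(F,x^\dagger)$ belong to $\mathcal L(L)$ for some $L$ or to $\mathcal S(\gamma)$ for some $\gamma$. Then $M_{\rm d}$ is well defined for all $\delta>0$ and all data satisfying (1), and*
$$\|E_{n_*(M_{\rm d})}\|\le C\inf_{\alpha>0}\Big(\|r_\alpha(T^*T)(x_0-x^\dagger)\|+\frac\delta{\sqrt\alpha}\Big),$$
*with $C$ depending only on $K$, $q$ and $\tau$. In particular, the error is order optimal whenever (4) also holds with $0<\mu\le K$.*

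*Proof.* Write $M=M_{\rm d}$. By (19), $M\le N$ with $N$ as in Lemma 4.1. By Theorem 2.1 it suffices to show $b_M\lesssim\Omega(\delta)$.

**Step 1:** We show that $\|TE_M\|\lesssim\delta$. For $\mathcal S(\gamma)$ this follows from (25) and $\gamma\|E_M\|\le1/2$. For $\mathcal L(L)$ we have
$$\|TE_M\|\le(\tau+1)\delta+\tfrac12L\|E_M\|^2,$$
and, as in [8, 9], we control the last term by means of $E_0=T^*v$. If $M=0$, then $L\|E_0\|^2=L\langle TE_0,v\rangle\le\eta^2\|TE_0\|$. If $M\ge1$ and $n=M-1$, then
$$b_n^2=\langle E_M-\zeta_n,P_n^KT^*v\rangle\le\|v\|\,\|TE_M\|+\|\zeta_n\|\,b_n .$$
By (18) this implies $b_n^2\lesssim\|v\|\,\|TE_M\|+\delta^2/\alpha_n$. With (10) and $L\delta\le\eta\alpha_n$ we get $L\|E_M\|^2\lesssim\eta^2\|TE_M\|+\eta\delta$. In both cases the claim follows for small $\eta$.

**Step 2:** For $\alpha>0$ let $\Pi$ be the spectral projection of $T^*T$ belonging to $[0,\alpha]$. Then $\|\Pi E_0\|\le2^Kb(\alpha)$, and Step 1 gives $\|(I-\Pi)E_M\|\lesssim\delta/\sqrt\alpha$. For $M=0$ this already shows $b_0\le\|E_0\|\lesssim\Omega(\delta)$.

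For $M\ge1$ put $n=M-1$. If $\alpha\le\alpha_n$, then by (18)
$$b_n\le\|\Pi E_0\|+\|(I-\Pi)(E_M-\zeta_n)\|\le2^Kb(\alpha)+C\frac\delta{\sqrt\alpha}+\frac12b_n .$$
If $\alpha>\alpha_n$, then $b_n\le b(\alpha)$. Hence $b_M\le b_n\lesssim\Omega(\delta)$. ∎

**Discussion of the results.** The table lists the worst-case behavior of the Lepskij rule for the four maximal indices.

| maximal index | needs, besides $\delta$ and the iterates | $\mathcal L(L)$, $\frac12\le\mu\le K$ | $\mathcal S(\gamma)$, $\mu<\frac12$ |
|---|---|---|---|
| $N_1$ | $L$ | order optimal | $\delta^{\mu}$ |
| $N_2$ | $\gamma$ | no Hölder rate | order optimal |
| $M_{\rm it}$ | $L$ and $\gamma$ | order optimal | $\delta^{3\mu/(2\mu+2)}$ |
| $M_{\rm d}$ | residual norms | order optimal | order optimal |

The entry $\delta^\mu$ is the worst-case size of $b_{N_1}$. The entry "no Hölder rate" follows from Theorem 3.2 with $\mu$ arbitrarily close to $0$. By the same theorem, no iterate-based rule improves on the third row while remaining order optimal on $\mathcal L(L)$.

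The operator in Theorem 3.2 is constructed for the given $\alpha_0$, $q$ and $K$, so the theorem does not say that the loss occurs in any particular application. For Landweber iteration as the inner method we have proved only the lower bounds.
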